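\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Sq}{\mathsf{P}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\TO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient and Near-Optimal Semi-Bandit Learning of\\ Stochastic Problems without Monotonicity}
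\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline algorithm for an adaptive stochastic problem takes the distributions of $n$ independent random variables as input. We ask whether such an algorithm, used as a black box, suffices for learning when the distributions are unknown and only the probed variables are observed. The known reductions with near-optimal regret require a monotone problem. The known near-optimal learner for non-monotone problems runs a dynamic program that can have exponential size.

We give two polynomial-time reductions that assume nothing about the objective except boundedness. The first turns any exact offline algorithm into a learner with regret $\TO(\sqrt{nkT})$ over $T$ periods, where $k$ is the support size. This is optimal in $n$, $k$ and $T$ up to logarithmic factors. It requires a constant-factor algorithm for probing a set of large weight, which is immediate for unconstrained probing and for cardinality, matroid or budget constraints. The second reduction accepts any approximation algorithm and lets the distributions depend on adversarial contexts through a model class $\cF$. For a constant approximation ratio, its approximate regret is $\TO(\sqrt{nkT\log|\cF|})$. For constant $k$ this matches the lower bound for $n$-armed contextual bandits. The main tools are a second-order stability lemma in Hellinger geometry and a convex potential that takes the place of optimism.
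\end{abstract}

\section{Introduction}
In adaptive stochastic optimization, a policy probes independent random variables one at a time and chooses each probe from the outcomes seen so far. Examples include Pandora's box, stochastic knapsack \cite{DGV08}, stochastic matching \cite{BGL12} and Boolean function evaluation \cite{GHJM06,DHK16}. The algorithms for these problems differ widely, and all of them need the distributions as input. It is therefore natural to look for a single reduction that converts any such algorithm into a learning algorithm.

Agarwal, Ghuge, Nagarajan and Zhuo \cite{AGNZ} gave such a reduction for \emph{monotone} problems, whose optimal value moves in one direction under stochastic dominance. Zhuo and Nagarajan \cite{ZN26} improved its regret to $\TO(\sqrt{nkT})$; see also \cite{HG26}. Many basic problems are not monotone. For instance, evaluating $x_1x_2\vee x_3x_4$ takes two tests if all variables are surely $0$ or all are surely $1$, but more than two in expectation if they are fair coins. Harada, Kawase and Sumita \cite{HKS26} showed that $\TO(\sqrt{nkT})$ regret is statistically possible without monotonicity. Their general learner runs an optimistic dynamic program over the decision tree, which can be exponentially large even when the offline problem is easy.

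We show that monotonicity is not needed for efficient near-optimal learning either. Given an exact offline algorithm and the ability to explore within the probing constraints, the optimal regret is attained in polynomial time. In the contextual version of the problem, any approximation algorithm suffices.

\subsection{Problem Definition}
\paragraph{Stochastic problems.}
There are $n$ items. Item $i$ has an outcome $X_i\sim\cD_i$ in a known set of size $k\ge2$, which we identify with $[k]$. The joint distribution is $\bD=\cD_1\times\dots\times\cD_n$. A \emph{policy} $\sigma$ is a decision tree that probes each item at most once and has a cost in $[0,1]$ at each leaf, or a distribution over such trees. For costs in $[0,f_{\max}]$, all our bounds scale by $f_{\max}$.

We write $f(\sigma|\bD)$ for the expected cost, $S$ for the random set of probed items, and $Q_i(\sigma|\bD)=\Pr[i\in S]$. An instance specifies an arbitrary set $\cC$ of feasible policies, and $\OPT(\bD)=\min_{\sigma\in\cC}f(\sigma|\bD)$. An $\alpha$-approximation algorithm $\ALG$ maps each product distribution $\bE$ to a feasible policy of cost at most $\alpha\OPT(\bE)$ under $\bE$. We call $\ALG$ \emph{exact} if this cost is at most $\OPT(\bE)+1/T$, so an FPTAS counts as exact. As usual, the returned policies can be executed in polynomial time.

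\paragraph{Semi-bandit learning.}
The distribution $\bD$ is unknown. In each period $t\le T$ the learner plays a feasible policy $\sigma^t$ on a fresh draw from $\bD$, and sees the outcomes of the set $S_t$ of items that it probes. Its \emph{$\alpha$-regret} is $\E\sum_{t}\big(f(\sigma^t|\bD)-\alpha\OPT(\bD)\big)$. \emph{Regret} means $1$-regret.

\paragraph{Exploring within the constraints.}
For weights $\lambda\in[0,1]^n$, let
\[
U_\lambda(\sigma|\bD)=\E\Big[\min\Big\{1,\sum_{i\in S}\lambda_i\Big\}\Big].
\]
\begin{definition}
A \emph{$\rho$-approximate probing oracle} takes $\lambda$ and a product distribution $\bE$, and returns $\sigma\in\cC$ with $U_\lambda(\sigma|\bE)\ge\frac1\rho\sup_{\sigma'\in\cC}U_\lambda(\sigma'|\bE)$.
\end{definition}
This oracle concerns only the constraints and ignores the objective.
\begin{itemize}
\item If a known feasible policy probes every item, then $\rho=1$. This covers function evaluation and Pandora's box.
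\item If policies may probe exactly the sets in a fixed family, the oracle only has to find a heavy member of the family. So $\rho=1$ for cardinality, matroid and matching constraints, and $\rho=2$ for a budget on known probing costs.
\item If any item may be probed first, as assumed in \cite{ZN26}, then probing the heaviest item gives $\rho$ at most the largest number of probes made by a policy.
\end{itemize}

Some means of exploration beyond $\ALG$ is necessary. Suppose that one policy probes nothing and costs $1/2$, and that a second costs $0$ if $X$ equals a secret string $s\in\{0,1\}^n$ and $1$ otherwise. Let $\bD$ be concentrated on $s$. An exact algorithm may return the first policy unless its input gives $s$ probability above $1/2$. So a learner that gets its policies only from $\ALG$ needs $2^{\Omega(n)}$ calls to find the second.

\paragraph{Contexts.}
In the contextual setting, an adaptive adversary starts period $t$ by choosing an instance, a context $c_t$ and a product distribution $\bD^t$. The learner sees the instance and the context. The benchmark for the period is $\alpha\OPT(\bD^t)$ in that instance. A \emph{forecaster} uses $c_t$ and the past observations to predict a product distribution $\hat\bD^t$. It has \emph{error at most $B$} if, however the learner chooses its policies,
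\begin{equation}\label{eq:err}
\E\sum_{t=1}^T\min\Big\{1,\sum_{i\in S_t}\Hel^2(\cD^t_i,\hat\cD^t_i)\Big\}\le B,
\end{equation}
where $\Hel$ is the Hellinger distance. Only probed items are charged, so forecasting is a supervised learning task.

\subsection{Results and Techniques}
Our main result removes monotonicity for exact offline algorithms.

\begin{theorem}\label{thm:exact}
Consider any stochastic problem with an exact offline algorithm and a $\rho$-approximate probing oracle. There is a polynomial-time semi-bandit learning algorithm with regret
\[
O\big(\sqrt{\rho\,nkT}\,\log^2(nkT)\big).
\]
It makes at most one call per period, to either the offline algorithm or the probing oracle.
\end{theorem}

For constant $\rho$, the bound is optimal up to logarithmic factors for all $n$, $k$ and $T\ge nk$. For $k=2$ this follows from the lower bound for multi-armed bandits. For $k\ge3$, \cite{HKS26} prove a lower bound of $\Omega(\min\{T,\sqrt{nkT}\})$ on instances where every policy probes all items and the offline problem is trivial.

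As an example, read-once DNF formulas with arbitrary test costs have an exact polynomial-time evaluation algorithm \cite{GHJM06}. So they can be learned in polynomial time with regret $\TO(\sqrt{nT})$ times the total cost of all tests.

\begin{remark}\label{rem:range}
Suppose that $\ALG$ optimizes exactly over a fixed subclass $\cC'\subseteq\cC$, such as the non-adaptive policies. Then the bound in Theorem~\ref{thm:exact} holds against the best policy in $\cC'$. If that policy is $\alpha$-approximate, we get the same bound on the $\alpha$-regret.
\end{remark}

Monotonicity tells a learner in which direction to shift its estimates to make them optimistic. Without it, the natural substitute is a random perturbation, as in Thompson sampling. The difficulty is that the sample counts depend on the data. The errors of many items can then all point against the optimal policy, and a random perturbation of comparable size is unlikely to undo this \cite{HB20,ZC21}. Inflating the perturbation costs a polynomial factor in $n$. We avoid this loss in two steps.

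The first step extends the stability lemma of \cite{ZN26} by one order. In the coordinates $\sqrt{\cD_i(v)}$, the cost of a policy is affine up to an error of order $\sum_iQ_i\Hel_i^2$, where $\Hel_i$ is the distance by which item $i$ moves. This is the square of the first-order error. So a warm-up of about $\sqrt{nkT}$ periods makes all policies simultaneously affine to within the target accuracy $\sqrt{nk/T}$, although it is far too short to find a good policy. The optimal value is then nearly concave around $\bD$.

The second step uses this concavity in place of optimism. Within a phase we freeze the estimate of $\bD$, but shrink the perturbation of each item as that item is probed. Let $W_j$ measure how much the best policy can gain by overfitting noise at the sample counts of phase $j$. We show that every period of the phase satisfies
\[
\text{expected regret}+4W_{j+1}\;\le\;2W_j+\TO\Big(\E\sqrt{\textstyle k\sum_iQ_i/N_i}\Big)+\text{linearization error},
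\]
where $N_i$ is the current count of item $i$. The phases double in length, so the $W$ terms telescope.

Our second result allows arbitrary approximation algorithms and changing distributions.

\begin{theorem}\label{thm:context}
Consider any stochastic problem with an $\alpha$-approximation algorithm. Suppose that in each instance, for each item $i$, we know a feasible policy that always probes $i$. Given a forecaster with error at most a known $B\ge1$, there is a contextual learning algorithm with $\alpha$-regret
\[
O\big(\sqrt{\alpha\,nkTB}\,\log(nkT)\big).
\]
It runs in polynomial time apart from one call to the forecaster per period. If $\bD^t=\phi^*(c_t)$ for an unknown member $\phi^*$ of a known finite class $\cF$, then there is a forecaster with error $O(\log|\cF|)$.
\end{theorem}

Contextual bandits with $n$ arms and binary losses are a special case, with a lower bound of $\Omega(\sqrt{nT\log|\cF|/\log n})$ for large $T$ \cite{ADKLS12}. So Theorem~\ref{thm:context} is optimal up to logarithmic factors when $k$ and $\alpha$ are constant. This covers, for example, stochastic matching \cite{BGL12} and the evaluation of linear threshold functions \cite{DHK16}. Our forecaster for a general class takes time polynomial in $|\cF|$, and any faster one can be substituted. Both theorems hold for maximization by reversing signs. In that case $\alpha\le1$, and we put $1$ in place of $\alpha$ in Algorithm~\ref{alg:context} and in its bound.

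The results have two limitations. We do not know whether the factor $\sqrt\rho$ can be removed when any item may be probed first. Also, for a general approximation algorithm without contexts, Theorem~\ref{thm:context} with empirical distributions as forecasts gives only $\TO(nk\sqrt{\alpha T})$, which is above the statistical optimum.

\subsection{Related Work}
The closest papers are \cite{AGNZ,ZN26,HG26,HKS26}, discussed above. They also give bounds that do not depend on $k$, under strong monotonicity \cite{ZN26} or a condition on level sets \cite{HKS26}. We do not recover those bounds. Polynomial-time implementations for several specific non-monotone problems appear in \cite{HKS26}. The sample complexity of problems over product distributions is studied in \cite{GHTZ21}. Contextual bounds are known for Pandora's box and prophet inequalities with linear structure \cite{LCWLR25}, and for combinatorial semi-bandits \cite{QZ26}.

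Posterior sampling also uses only a planner, and has Bayesian guarantees for factored MDPs \cite{OV14}. For linear bandits, efficient randomized sampling was recently shown to attain the minimax rate $\TO(d\sqrt T)$ \cite{Lin26}. Our linearized problem has dimension $nk$, so that rate would give only $\TO(nk\sqrt T)$.

We borrow several ideas. Square-root coordinates come from Le Cam's differentiability in quadratic mean \cite{vdV98}. The warm-up is a form of reward-free exploration \cite{JKSY20}, and warm-ups that justify a linearization are common in generalized linear bandits \cite{LLZ17}. Freezing the mean while updating the variance is used for parallel bandit optimization in \cite{DKB14}. Keeping data independent of the sampling design goes back to \cite{Auer02}.

Theorem~\ref{thm:context} follows the estimation-to-decisions approach of \cite{FR20,FKQR21}. Its exploration distribution is built by coordinate descent as in \cite{AHKLLS14}. We search for violated constraints by resampling \cite{OV15}, and analyze the search by anti-concentration as in \cite{AG13}. The forecaster combines a tempered posterior \cite{Zhang06} with a median in a metric space \cite{HS16}.

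\section{Preliminaries}
Throughout, $L=\lceil10\ln(nkT)\rceil$, norms are Euclidean unless marked otherwise, and products and square roots of vectors are taken entrywise. We use $\Hel^2(\cD,\cE)=\frac12\|\sqrt{\cD}-\sqrt{\cE}\|^2\in[0,1]$. A nonzero $y\in\R^k$ defines the distribution $\Sq(y)=y^2/\|y\|^2$. For $y=(y_i)_i$ with one block per item, $\Sq(y)$ is the product of the distributions $\Sq(y_i)$.

Let $\bD^\sigma$ be the law of the leaf reached by $\sigma$, together with the chosen tree if $\sigma$ is randomized. The next lemma is established in the proof of the stability lemma of \cite{ZN26}, from Jayram's chain rule \cite{Jay09}.

\begin{lemma}[\cite{ZN26}]\label{lem:stab}
For any policy $\sigma$ and product distributions $\bD,\bE$, let $d=\sum_iQ_i(\sigma|\bD)\Hel^2(\cD_i,\cE_i)$. Then $\Hel^2(\bD^\sigma,\bE^\sigma)\le4d$ and $|f(\sigma|\bD)-f(\sigma|\bE)|\le\sqrt{8d}$.
\end{lemma}

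\begin{lemma}\label{lem:cap}
If $\Hel^2(\cD_i,\cE_i)\le\lambda_i\le1$ for all $i$, then $U_\lambda(\sigma|\bE)\le25\,U_\lambda(\sigma|\bD)$ for every policy $\sigma$.
\end{lemma}
\begin{proof}
Stop $\sigma$ as soon as its probed weight reaches $1$. This does not change $U_\lambda$, and the probed weight is now at most twice its capped value. So Lemma~\ref{lem:stab} gives $\Hel^2(\bD^\sigma,\bE^\sigma)\le8U_\lambda(\sigma|\bD)$. Let $c$ be the vector of capped weights at the leaves. Its entries are at most $1$, so
\[
\sqrt{U_\lambda(\sigma|\bE)}=\big\|\sqrt{c\,\bE^\sigma}\big\|\le\big\|\sqrt{c\,\bD^\sigma}\big\|+\sqrt2\,\Hel(\bD^\sigma,\bE^\sigma)\le5\sqrt{U_\lambda(\sigma|\bD)}.\qedhere
\]
\end{proof}

The next two lemmas are standard, and are proved in Appendix~\ref{app:standard}. \emph{Random signs} are always independent and uniform in $\{-1,1\}$.

\begin{lemma}\label{lem:sample}
Let $\hat\cD$ be the empirical distribution of $N$ samples from a distribution $\cD$ on $[k]$. With probability at least $1-2ke^{-L}$, we have $\|\sqrt{\hat\cD}-\sqrt{\cD}\|^2\le4kL/N$.
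\end{lemma}

\begin{lemma}[Symmetrization and contraction \cite{LT91}]\label{lem:convex}
Let $\Psi:\R^d\to\R$ be convex, and let $\epsilon_1,\epsilon_2,\dots$ be random signs.
\begin{itemize}
\item[(a)] If $Y_1,\dots,Y_m$ are independent bounded random vectors with mean zero, then $\E\Psi(\sum_jY_j)\le\E\Psi(2\sum_j\epsilon_jY_j)$.
\item[(b)] $\E\Psi(\epsilon_1r_1,\dots,\epsilon_dr_d)$ is nondecreasing in each $r_j\ge0$.
\end{itemize}
\end{lemma}

\section{Exact Offline Algorithms}
This section proves Theorem~\ref{thm:exact}.

\subsection{A Second-Order Stability Lemma}
Fix a policy $\sigma$ and a product distribution $\bD$, and let $\theta_i=\sqrt{\cD_i}$. Define $g_i(v)$ as the expected cost of $\sigma$ when $X_i$ is set to $v$, minus $f(\sigma|\bD)$. We call $a=2\theta g$ the \emph{gradient} of $\sigma$ at $\bD$.

\begin{lemma}\label{lem:second}
The following hold.
\begin{itemize}
\item[(a)] $\ip{g_i}{\cD_i}=0$ and $|g_i(v)|\le Q_i(\sigma|\bD)$.
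\item[(b)] $\ip ax^2\le\sum_iQ_i(\sigma|\bD)\|x_i\|^2$ for every $x$.
\item[(c)] If $\|x_i\|\le1/2$ for all $i$, then
\[
\big|f(\sigma|\Sq(\theta+x))-f(\sigma|\bD)-\ip ax\big|\le32\max_{s\in[0,1]}\sum_iQ_i\big(\sigma|\Sq(\theta+sx)\big)\,\|x_i\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The identity holds by definition. Whether $i$ is probed does not depend on $X_i$, and if $i$ is not probed then neither does the cost. This gives the inequality.

(b) On the support of $\cD_i$, let $h_i(v)=x_i(v)/\theta_i(v)-\ip{x_i}{\theta_i}$. Then $h_i(X_i)$ has mean zero and variance at most $\|x_i\|^2$. Let $F$ be the realized cost. By (a) and the observation in its proof,
\[
\ip{a_i}{x_i}=2\E[g_i(X_i)h_i(X_i)]=2\E[Fh_i(X_i)]=2\E[F\,\mathbf 1_{i\in S}\,h_i(X_i)].
\]
Taken in the order of probing, the terms of $Z=\sum_{i\in S}h_i(X_i)$ are martingale differences. So $\E Z=0$ and $\E Z^2\le\sum_iQ_i(\sigma|\bD)\|x_i\|^2$. Finally, $|\ip ax|=|\E[(2F-1)Z]|\le\sqrt{\E Z^2}$.

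(c) Let $y_i=\theta_i+sx_i$, $u_i=y_i/\|y_i\|$ and $p_i=u_i^2$, and let primes denote derivatives in $s$. Then
\[
u_i'=\frac{x_i-\ip{u_i}{x_i}u_i}{\|y_i\|},\qquad
u_i''=-\frac{\ip{u_i'}{x_i}u_i+2\ip{u_i}{x_i}u_i'}{\|y_i\|}.
\]
As $\|y_i\|\ge1/2$, we get $\|u_i'\|\le2\|x_i\|$ and $\|u_i''\|\le12\|x_i\|^2$. Discard the outcomes for which $p_i(v)$ is identically zero. The remaining $p_i(v)$ are positive for all but finitely many $s$, and for those $s$,
\begin{equation}\label{eq:fisher}
\sum_v\frac{p_i'(v)^2}{p_i(v)}=4\|u_i'\|^2\le16\|x_i\|^2,\qquad
\sum_v|p_i''(v)|\le2\|u_i'\|^2+2\|u_i''\|\le32\|x_i\|^2 .
\end{equation}
Let $\psi(s)=f(\sigma|\Sq(\theta+sx))$ and $\zeta_i=p_i'(X_i)/p_i(X_i)$. The probability of a leaf is the product of the $p_i(X_i)$ along its path. Differentiating this product twice gives
\[
\psi''(s)=\E\Big[F\cdot\Big(\Big(\sum_{i\in S}\zeta_i\Big)^2-\sum_{i\in S}\zeta_i^2+\sum_{i\in S}\frac{p_i''(X_i)}{p_i(X_i)}\Big)\Big],
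\]
where the expectation is under $\Sq(\theta+sx)$. The $\zeta_i$ are martingale differences, so $\E(\sum_{i\in S}\zeta_i)^2=\E\sum_{i\in S}\zeta_i^2$. With \eqref{eq:fisher} and $|F|\le1$, this gives $|\psi''(s)|\le64\sum_iQ_i(\sigma|\Sq(\theta+sx))\|x_i\|^2$.

At $s=0$ we have $p_i'=2\theta_ix_i-2\ip{\theta_i}{x_i}\cD_i$, whose entries sum to zero. Since $f(\sigma|\cdot)$ is linear in each marginal, part (a) gives $\psi'(0)=\sum_i\ip{g_i}{p_i'}=\ip ax$. The claim follows from Taylor's formula with integral remainder.
\end{proof}

\subsection{The Algorithm and Its Warm-Up}
Let $\kappa=256kL$ and $T_0=\lceil L\sqrt{\rho nkT}\rceil$. We assume $T_0<T$, since otherwise Theorem~\ref{thm:exact} is trivial.

The algorithm keeps a list $\cL$ of policies, initially empty, and counters $N_i$, initially zero. To \emph{record} a policy means to play it for one period, append it to $\cL$, and increment $N_i$ for each item that it probed. For a vector $N$ of counters, let $\xi(N)$ be the random vector with entries
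\[
\xi_i(v)=\epsilon_i(v)\sqrt{2L/N_i},
\]
where the $\epsilon_i(v)$ are fresh random signs.

\begin{algorithm}[ht]
\caption{Learning with an exact offline algorithm (stopped after $T$ periods)}\label{alg:exact}
\begin{algorithmic}[1]
\For{$T_0$ periods}
\State call the probing oracle with weights $\min\{1,\kappa/N_i\}$ and the current empirical distributions (uniform if $N_i=0$), and record the returned policy.
\EndFor
\State fix $\lambda_i=\min\{1,\kappa/N_i\}$, and call item $i$ \emph{live} if $\lambda_i<1$.
\For{phase $j=0,1,2,\dots$}
\State replay each policy in $\cL$ four times, without recording.
\State for each live $i$, let $\hat\cD_i$ be the empirical distribution of its first $N_i$ outcomes in these replays. If there are too few, play any feasible policy from now on.\label{line:fresh}
\For{$2^j$ \emph{learning periods}}
\State draw $\xi=\xi(N)$ on the live items, using the current counters.
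\State let $\cE_i=\Sq\big(\sqrt{\hat\cD_i}+4\xi_i\big)$ for live $i$, and let $\cE_i$ be uniform otherwise.
\State record $\ALG(\bE)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Live items have $\|4\xi_i\|<1/2$, so $\cE_i$ is well defined. Rounding it to polynomial precision only adds $O(1/T)$ to the error of $\ALG$.

The quality of the warm-up is measured by
\[
\eta=\sup_{\sigma\in\cC}U_\lambda(\sigma|\bD).
\]

\begin{lemma}\label{lem:warm}
$\E\eta=O(\rho nkL^2/T_0+1/T)$.
\end{lemma}
\begin{proof}
Let $\lambda^t$ and $\hat\bD^t$ be the input to the oracle in period $t\le T_0$. Apply Lemma~\ref{lem:sample} to every item and every sample size up to $T$. With probability at least $1-1/T$, we have $\Hel^2(\cD_i,\hat\cD_i^t)\le\lambda_i^t$ for all $i$ and $t$. On this event, for every $\sigma\in\cC$,
\[
U_\lambda(\sigma|\bD)\le U_{\lambda^t}(\sigma|\bD)\le25\,U_{\lambda^t}(\sigma|\hat\bD^t)\le25\rho\,U_{\lambda^t}(\sigma^t|\hat\bD^t)\le625\rho\,U_{\lambda^t}(\sigma^t|\bD).
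\]
Here we used $\lambda\le\lambda^t$, the guarantee of the oracle, and Lemma~\ref{lem:cap} twice. Summing over $t$ gives
\[
T_0\,\E\eta\le625\rho\,\E\sum_{t\le T_0}\sum_{i\in S_t}\lambda_i^t+T_0/T .
\]
Each item contributes at most $1+\sum_{m\le T}\kappa/m=O(kL^2)$ to the double sum.
\end{proof}

Let $J=\lceil\log_2T\rceil$. The algorithm stops by the end of phase $J$. We analyze an \emph{ideal process} that completes phases $0,\dots,J$, and that receives extra independent samples whenever Line~\ref{line:fresh} has too few.

In each phase, we may generate the replay outcomes of each item by reading from a new i.i.d.\ sequence. So in the ideal process, conditional on the history before the phase, the $\hat\cD_i$ are independent empirical distributions of $N_i$ samples.

\begin{lemma}\label{lem:replay}
With probability at least $1-1/T$, the ideal process never needs extra samples.
\end{lemma}
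\begin{proof}
Fix an item $i$ and let $\mu_i=\sum_{\sigma\in\cL}Q_i(\sigma|\bD)$. The process $\exp(N_i-(e-1)\mu_i)$ is a supermartingale. So at the start of a given phase, $N_i\le(e-1)\mu_i+L$ except with probability $e^{-L}$. If $i$ is live then $N_i>512L$, and this inequality implies $\mu_i\ge N_i/2$.

Conditional on the history, the number of probes of $i$ in the replays is then a sum of independent indicators with mean $4\mu_i\ge2N_i$. By the Chernoff bound, it is below $N_i$ with probability at most $e^{-N_i/4}\le e^{-L}$. A union bound over items and phases finishes the proof.
\end{proof}

Now condition on the warm-up, which fixes $\lambda$ and $\eta$. For the rest of this section, vectors have one block for each live item, and $\theta_i=\sqrt{\cD_i}$. Let
\[
\cB=\{x:\ \|x_i\|^2\le\lambda_i/4\text{ for all live }i\}.
\]
For $x\in\cB$, let $\bE[x]$ have marginals $\Sq(\theta_i+x_i)$ on live items and uniform marginals elsewhere.

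For $\sigma\in\cC$, let $\bar\sigma$ follow $\sigma$ but stop with cost $0$ just before a probe that would raise the probed $\lambda$-weight to $1$ or more. This policy is used only in the analysis, and it probes only live items. Let $g_\sigma$ and $a_\sigma$ be the vectors $g$ and $a$ of $\bar\sigma$ at $\bD$. For every product distribution $\bE$, the definition of $\bar\sigma$ gives
\begin{equation}\label{eq:trunc}
|f(\sigma|\bE)-f(\bar\sigma|\bE)|\le U_\lambda(\sigma|\bE),\qquad
\sum_iQ_i(\bar\sigma|\bE)\lambda_i\le U_\lambda(\sigma|\bE).
\end{equation}

\begin{lemma}\label{lem:linear}
For all $\sigma\in\cC$ and $x\in\cB$, we have $\big|f(\sigma|\bE[x])-f(\sigma|\bD)-\ip{a_\sigma}{x}\big|\le226\eta$.
\end{lemma}
\begin{proof}
Let $s\in[0,1]$. Normalizing $\theta_i+sx_i$ gives a vector within distance $2\|x_i\|$ of $\theta_i$, and taking absolute values of its entries does not increase this distance. So each marginal of $\bE[sx]$ is within squared Hellinger distance $\lambda_i$ of $\cD_i$. This includes the items that are not live, as they have $\lambda_i=1$. By Lemma~\ref{lem:cap}, $U_\lambda(\sigma|\bE[sx])\le25\eta$.

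By Lemma~\ref{lem:second}(c) and \eqref{eq:trunc}, the linearization error of $\bar\sigma$ is at most $32\cdot\frac14\cdot25\eta$. Replacing $\bar\sigma$ by $\sigma$ costs at most $25\eta$ under $\bE[x]$ and $\eta$ under $\bD$.
\end{proof}

\subsection{Bounding Regret using a Convex Potential}
We continue to condition on the warm-up, and write $\varepsilon=\eta+1/T$. Let $\Delta_\sigma=f(\sigma|\bD)-\OPT(\bD)$, and define
\[
\Phi(x)=\sup_{\sigma\in\cC}\big\{-\Delta_\sigma-\ip{a_\sigma}{x}\big\},\qquad W(N)=\E\,\Phi(2\xi(N)).
\]
Thus $\Phi(x)$ is the amount by which an estimation error $x$ lowers the linearized optimum. The function $\Phi$ is convex, $\Phi(0)=0$, and $|\Phi(x)|\le\|x\|$ by Lemma~\ref{lem:second}(b). By Lemma~\ref{lem:convex}(b), $W$ is nonnegative and nonincreasing in each $N_i$.

We first show that the artificial noise dominates the true sampling noise.

\begin{lemma}\label{lem:noise}
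Fix counters $N$ that are at least those at the end of the warm-up. For live $i$, let the $\hat\cD_i$ be independent empirical distributions of $N_i$ samples, and let $z_i=\sqrt{\hat\cD_i}-\theta_i$. Then both $\E\Phi(2z)$ and $\E\Phi(-2z)$ are at most $W(N)+O(\varepsilon)$.
\end{lemma}
\begin{proof}
Let $\Psi(y)=\sup_{\sigma\in\cC}\{-\Delta_\sigma-\ip{g_\sigma}{y}\}$, so that $\Phi(x)=\Psi(2\theta x)$. The function $\Psi$ is convex and $\Psi(0)=0$. Lemma~\ref{lem:second}(a) and \eqref{eq:trunc} give three further properties:
\begin{itemize}
\item[(i)] adding a multiple of $\cD_i$ to block $i$ does not change $\Psi$;
\item[(ii)] changing each block $i$ by at most $\lambda_i$ in $\ell_1$ norm changes $\Psi$ by at most $\eta$;
\item[(iii)] $|\Psi(y)|\le\|y\|_1$.
\end{itemize}
All arguments of $\Psi$ below have $\ell_1$ norm $O(n)$. So by (iii), an event of probability at most $2nke^{-L}$ affects each expectation by $O(1/T)$.

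We have $2\theta_iz_i=\hat\cD_i-\cD_i-z_i^2$. By Lemma~\ref{lem:sample}, except on such an event, $\|2z_i^2\|_1\le8kL/N_i\le\lambda_i$ for all live $i$. Hence (ii) gives
\[
\E\Phi(\pm2z)\le\E\,\Psi\big(\pm2(\hat\cD_i-\cD_i)_i\big)+O(\varepsilon).
\]
Let $X_{i1},\dots,X_{iN_i}$ be the samples of item $i$. With random signs $\epsilon_{im}$, put
\[
R_i(v)=\frac1{N_i}\sum_{m=1}^{N_i}\epsilon_{im}\mathbf 1[X_{im}=v].
\]
By Lemma~\ref{lem:convex}(a) and (i), $\E\Psi(\pm2(\hat\cD_i-\cD_i)_i)\le\E\Psi(4R)$.

The law of $R$ is invariant under changing the sign of any one entry. So conditional on the absolute values of its entries, their signs can be taken to be random signs. By Bernstein's inequality, except with probability $2nke^{-L}$, all entries satisfy
\[
|R_i(v)|\le r_i(v):=\theta_i(v)\sqrt{2L/N_i}+L/N_i .
\]
Lemma~\ref{lem:convex}(b) therefore gives $\E\Psi(4R)\le\E\Psi(4\epsilon r)+O(1/T)$, where $\epsilon$ is a vector of random signs. Deleting the terms $L/N_i$ from $r$ changes block $i$ of $4\epsilon r$ by $4kL/N_i\le\lambda_i$ in $\ell_1$ norm. So by (ii),
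\[
\E\Psi(4\epsilon r)\le\E\Psi(4\theta\xi(N))+\eta=W(N)+\eta.\qedhere
\]
\end{proof}

\paragraph{One learning period.}
Let $W_j$ be the expectation of $W$ at the counters with which phase $j$ begins. Consider a learning period $t$ of phase $j$, with counters $N^t$, noise $\xi^t$ and policy $\sigma^t$. Abbreviate $\Delta_t=\Delta_{\sigma^t}$ and $a_t=a_{\sigma^t}$. Let $z_i=\sqrt{\hat\cD_i}-\theta_i$ be the estimation error of this phase. The input to $\ALG$ is $\bE[x^t]$, where $x^t=z+4\xi^t$. Define
\[
e_t=\Phi(x^t)+\Delta_t+\ip{a_t}{x^t},\qquad
w_t=\Big(2kL\sum_{i\text{ live}}\frac{Q_i(\sigma^t|\bD)}{N_i^t}\Big)^{1/2}.
\]

By Lemma~\ref{lem:sample}, except with probability $2nke^{-L}$, every live item satisfies
\[
\|x_i^t\|\le(2+4\sqrt2)\sqrt{kL\lambda_i/\kappa}\le\sqrt{\lambda_i}/2 .
\]
In that case $x^t\in\cB$, so the exactness of $\ALG$ and Lemma~\ref{lem:linear} give $e_t=O(\varepsilon)$. We always have $e_t\le1+2\|x^t\|=O(\sqrt n)$. Therefore $\E e_t=O(\varepsilon)$.

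Lemma~\ref{lem:second}(b) holds for every vector, so $|\ip{a_t}{\xi^t}|\le w_t$ even though $\sigma^t$ depends on $\xi^t$. By the definition of $\Phi$, we also have $-\Delta_t-2\ip{a_t}{z}\le\Phi(2z)$. Hence
\begin{equation}\label{eq:upper}
2\Phi(x^t)=2e_t-2\Delta_t-2\ip{a_t}{z}-8\ip{a_t}{\xi^t}\le2e_t-\Delta_t+\Phi(2z)+8w_t .
\end{equation}
On the other hand, $2\xi^t=\frac12x^t+\frac14(-2z)+\frac14\cdot0$. So convexity gives
\begin{equation}\label{eq:lower}
4\Phi(2\xi^t)\le2\Phi(x^t)+\Phi(-2z).
\end{equation}
Combining \eqref{eq:upper} and \eqref{eq:lower},
\[
\Delta_t+4\Phi(2\xi^t)\le\Phi(2z)+\Phi(-2z)+8w_t+2e_t .
\]
The signs in $\xi^t$ are fresh and the counters only grow, so $\E\Phi(2\xi^t)=\E W(N^t)\ge W_{j+1}$. Applying Lemma~\ref{lem:noise} conditionally on the history before the phase, we obtain
\begin{equation}\label{eq:key}
\E\Delta_t+4W_{j+1}\le2W_j+8\,\E w_t+O(\varepsilon).
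\end{equation}

\paragraph{Summing over periods.}
Given $\sigma^t$ and the past, $N_i$ is incremented with probability $Q_i(\sigma^t|\bD)$. No counter exceeds $5T$. So, summing over the learning periods of phase $j$,
\[
\sum_t\E w_t^2=2kL\;\E\sum_{i\text{ live}}\sum_t\frac{\mathbf 1_{i\in S_t}}{N_i^t}\le2kL\cdot n(1+\ln5T)\le2nkL^2 .
\]
By Cauchy--Schwarz, $\sum_t\E w_t\le L\sqrt{2nk\,2^j}$. Summing \eqref{eq:key} over the same $2^j$ periods gives
\[
\sum_t\E\Delta_t\le2^{j+1}W_j-2^{j+2}W_{j+1}+O\big(L\sqrt{nk\,2^j}+2^j\varepsilon\big).
\]
This telescopes over $j=0,\dots,J$. Since $W_0\le\sqrt n$ and $W_{J+1}\ge0$, the learning periods have total expected regret $O(L\sqrt{nkT}+T\eta)$.

\paragraph{Completing the proof.}
Charge regret $1$ to each warm-up policy. Every recorded policy is played at most $1+4(J+1)=O(L)$ times. All charges are nonnegative, so running beyond period $T$ only increases their sum. By Lemma~\ref{lem:replay}, passing from the ideal process to the algorithm adds at most $1$.

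We now remove the conditioning on the warm-up and apply Lemma~\ref{lem:warm}. The regret is at most
\[
O(L)\cdot\Big(T_0+L\sqrt{nkT}+\frac{\rho nkL^2\,T}{T_0}\Big)=O\big(L^2\sqrt{\rho nkT}\big).
\]
This proves Theorem~\ref{thm:exact}. For Remark~\ref{rem:range}, define $\Delta_\sigma$, $\Phi$ and $\Psi$ with $\cC'$ in place of $\cC$; the rest of the proof is unchanged.

\section{Approximation Algorithms and Contexts}
This section proves Theorem~\ref{thm:context}. In each period we turn the forecast $\hat\bD$ into a randomized policy whose regret can be charged to the forecast error on the items that it probes.

\subsection{Optimism via Resampling}
We perturb $\hat\bD$ by drawing synthetic samples from it. This perturbation is unbiased, and as a result its nonlinear effect on any one fixed policy does not grow with $n$.

\begin{lemma}\label{lem:boot}
Fix a policy $\sigma$ with gradient $a$ at $\hat\bD$. Let the $\cE_i$ be independent empirical distributions of $N_i\ge N_{\min}\ge1$ samples from $\hat\cD_i$, and let $A=(\sum_i\|a_i\|^2/4N_i)^{1/2}$. With probability at least $1/12$,
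\[
f(\sigma|\bE)\le f(\sigma|\hat\bD)-A/2+18/N_{\min}.
\]
\end{lemma}
\begin{proof}
Let $F(X)$ be the expected cost of $\sigma$ on the realization $X$. Let $F=\sum_{I\subseteq[n]}F_I$ be its Hoeffding decomposition under $\hat\bD$ \cite{vdV98}. Thus $F_I$ depends only on the coordinates in $I$, and has mean zero in each of them when the others are fixed. Then $f(\sigma|\bE)=\sum_I\bar F_I$, where $\bar F_I$ averages $F_I$ over all $\prod_{i\in I}N_i$ tuples of samples. Terms with different sets or different tuples are orthogonal. So $R=\sum_{|I|\ge2}\bar F_I$ satisfies
\[
\E R^2=\sum_{|I|\ge2}\frac{\E F_I^2}{\prod_{i\in I}N_i}\le\frac{\mathrm{Var}(F)}{N_{\min}^2}\le\frac1{4N_{\min}^2}.
\]
Hence $|R|\le5/N_{\min}$ except with probability $1/100$.

Since $F_{\{i\}}=g_i$, the linear part $Y=\sum_i\bar F_{\{i\}}$ has variance $A^2$. It is a sum of independent centered terms, each at most $1/N_{\min}$ in absolute value.
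\begin{itemize}
\item If $A\ge5/N_{\min}$, the Berry--Esseen theorem gives $\Pr[Y\le-A/2]\ge0.3-1/(AN_{\min})\ge0.1$.
\item Otherwise, Chebyshev's inequality gives $Y\le2A\le-A/2+13/N_{\min}$ with probability at least $3/4$.
\end{itemize}
In both cases the claim follows from a union bound.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:context}}
Let $\gamma=\sqrt{\alpha nT/(kB)}$. If $\gamma<2\alpha n$, then $\sqrt{\alpha nkTB}>T/2$ and the theorem is trivial. So assume $\gamma\ge2\alpha n$, which also implies $\gamma\le T/2$.

Let $\pi_i$ be the known policy that always probes $i$. Whenever Algorithm~\ref{alg:context} obtains a policy $\sigma$, it simulates $\sigma$ on $\lceil\gamma^2L\rceil$ draws from $\hat\bD$. This gives estimates $\tilde f(\sigma)$ and $\tilde Q_i(\sigma)$ of $f(\sigma|\hat\bD)$ and $Q_i(\sigma|\hat\bD)$.

\begin{algorithm}[ht]
\caption{One period with forecast $\hat\bD$}\label{alg:context}
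\begin{algorithmic}[1]
\State set $\sigma_0=\pi_1$.
\State set $f_0=\tilde f(\sigma_0)$, empty the list $\cL$, and set $q_i=\alpha/\gamma$ for all $i$.\label{line:restart}
\For{each scale $M=2^j\gamma$ with $0\le j\le\lceil\log_2(\gamma k)\rceil$, and each of $15L$ trials}\label{line:search}
\State let $\cE_i$ be the empirical distribution of $N_i=\lceil Mq_i\rceil$ draws from $\hat\cD_i$, and let $\sigma=\ALG(\bE)$.
\State if $\tilde f(\sigma)<f_0-1/\gamma$, set $\sigma_0=\sigma$ and go to Line~\ref{line:restart}.
\If{$\sum_i\tilde Q_i(\sigma)/q_i>5nL+\gamma(\tilde f(\sigma)-f_0)$}\label{line:test}
\State append $\sigma$ to $\cL$, add $\tilde Q_i(\sigma)/\gamma$ to each $q_i$, and restart the loop in Line~\ref{line:search}.
\EndIf
\EndFor
\State play the randomized policy $p$ that gives probability $\alpha/\gamma$ to each $\pi_i$, probability $1/\gamma$ to each entry of $\cL$, and the remaining probability to $\sigma_0$.
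\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
At all times, $|\cL|\le\gamma/4$ and $\sum_{\sigma\in\cL}(\tilde f(\sigma)-f_0)\le nL$. In particular, $p$ is well defined. The loop is started at most $T^2$ times.
\end{lemma}
\begin{proof}
Since $\gamma q_i\ge1$, appending $\sigma$ raises $\sum_i\ln q_i$ by at least $\frac1{2\gamma}\sum_i\tilde Q_i(\sigma)/q_i$. While $|\cL|\le\gamma$, the total rise since the last visit to Line~\ref{line:restart} is at most $n\ln(1+\gamma)\le nL/2$. Hence
\[
\sum_{\sigma\in\cL}\big(5nL+\gamma(\tilde f(\sigma)-f_0)\big)\le\gamma nL .
\]
Each term is at least $5nL-1\ge4nL$. As $\gamma/4+1\le\gamma$, there can be no first time at which $|\cL|>\gamma/4$. The display also gives the second claim. Finally, $f_0\in[0,1]$ falls by more than $1/\gamma$ at each return to Line~\ref{line:restart}. So the loop is started at most $(\gamma+1)(\gamma/4+1)\le T^2$ times.
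\end{proof}

\begin{lemma}\label{lem:period}
Fix a product distribution $\bD$, and let $h_i=\Hel^2(\cD_i,\hat\cD_i)$. With probability at least $1-1/T$,
\[
f(p|\bD)-\alpha\OPT(\bD)\le O\big(\alpha nL/\gamma+\gamma kL\cdot U_h(p|\bD)\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma^*$ be optimal for $\bD$, and let $a$ be its gradient at $\hat\bD$. Call a trial \emph{good} if the conclusion of Lemma~\ref{lem:boot} holds for $\sigma^*$ with $N_{\min}=M\alpha/\gamma$, and $\Hel^2(\cE_i,\hat\cD_i)\le2kL/N_i$ for all $i$. By Lemmas~\ref{lem:sample} and~\ref{lem:boot}, a trial is good with probability at least $1/15$.

Imagine that the samples for all trials are drawn each time the loop starts. A given scale then has no good trial with probability at most $e^{-L}$. By Lemma~\ref{lem:descent}, Hoeffding's inequality and a union bound, the following hold with probability at least $1-1/T$: every pass of the loop has a good trial at every scale, and all estimates are within $1/\gamma$ of their targets. We assume this event. Below, $q$ and $f_0$ have their final values.

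\emph{Reduction to small errors.}
Let $\delta=U_h(p|\bD)$. If $\gamma\delta>1/3200$, the claim holds because costs are at most $1$. So assume $\gamma\delta\le1/3200$. The policies $\pi_i$ ensure $\delta\ge\frac\alpha\gamma\sum_ih_i$. Thus $x_i=\sqrt{\cD_i}-\sqrt{\hat\cD_i}$ satisfies
\begin{equation}\label{eq:xnorm}
\alpha\|x\|^2=2\alpha\sum_ih_i\le2\gamma\delta\le1/4 .
\end{equation}
In particular, the cap in $U_h$ is never reached. Also, $q_i\le Q_i(p|\hat\bD)+\frac1{4\gamma}\le2Q_i(p|\hat\bD)$. So Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:qnorm}
\sum_iq_i\|x_i\|^2\le4\,U_h(p|\hat\bD)\le100\delta .
\end{equation}

\emph{The cost of $p$.}
By Lemmas~\ref{lem:stab} and~\ref{lem:descent},
\begin{equation}\label{eq:costp}
f(p|\bD)\le f(p|\hat\bD)+\sqrt{8\delta}\le f_0+\frac{\alpha n+nL+1}{\gamma}+\frac1\gamma+2\gamma\delta .
\end{equation}

\emph{A good trial is nearly optimistic.}
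Let $M$ be the largest scale with $M\delta\le1/3200$. Then
\begin{equation}\label{eq:scale}
1/M\le6400\,\delta+1/(\gamma^2k).
\end{equation}
Take a good trial at this scale in the final pass, with distribution $\bE$ and policy $\sigma$. Since $N_i\le2Mq_i$, inequality \eqref{eq:qnorm} gives $\sum_iN_i\|x_i\|^2\le1/16$. By Cauchy--Schwarz, $|\ip ax|\le2A\cdot\frac14=A/2$. So Lemma~\ref{lem:second}(c), applied at $\hat\bD$, gives
\[
\OPT(\bD)=f(\sigma^*|\bD)\ge f(\sigma^*|\hat\bD)-A/2-32\|x\|^2 .
\]
Using the guarantee of $\ALG$, the goodness of the trial and \eqref{eq:xnorm}, we conclude that
\begin{equation}\label{eq:optimistic}
f(\sigma|\bE)\le\alpha f(\sigma^*|\bE)\le\alpha\OPT(\bD)+64\gamma\delta+18\gamma/M .
\end{equation}

\emph{The returned policy bounds $f_0$.}
Let $V=\sum_iQ_i(\sigma|\hat\bD)/q_i$. The condition in Line~\ref{line:test} was false for $\sigma$, because this is the final pass. Allowing for the estimation errors, we get $V\le7nL+\gamma(f(\sigma|\hat\bD)-f_0)$. By Lemma~\ref{lem:stab} and the goodness of the trial,
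\[
f(\sigma|\hat\bD)-f(\sigma|\bE)\le4\sqrt{kLV/M}\le V/\gamma+4\gamma kL/M .
\]
These two inequalities give $f_0\le f(\sigma|\bE)+7nL/\gamma+4\gamma kL/M$. Combining this with \eqref{eq:costp}, \eqref{eq:scale} and \eqref{eq:optimistic} proves the lemma.
\end{proof}

The distribution $\bD^t$ is fixed before Algorithm~\ref{alg:context} runs in period $t$, so Lemma~\ref{lem:period} applies in every period. By \eqref{eq:err}, the terms $U_h(p|\bD^t)$ have expected sum at most $B$. The $\alpha$-regret is therefore
\[
O\big(1+\alpha nLT/\gamma+\gamma kLB\big)=O\big(L\sqrt{\alpha nkTB}\big).
\]
The running time is polynomial by Lemma~\ref{lem:descent}. The forecaster in Appendix~\ref{app:forecast} completes the proof of Theorem~\ref{thm:context}.

\begin{thebibliography}{99}\small
\bibitem{ADKLS12} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford and R.~Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
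\bibitem{AGNZ} A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427. Preliminary version in FOCS, 2024.
\bibitem{AHKLLS14} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li and R.~Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{AG13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{Auer02} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{BGL12} N.~Bansal, A.~Gupta, J.~Li, J.~Mestre, V.~Nagarajan and A.~Rudra. When LP is the cure for your matching woes. Algorithmica, 2012.
\bibitem{DGV08} B.~Dean, M.~Goemans and J.~Vondr\'ak. Approximating the stochastic knapsack problem: the benefit of adaptivity. Mathematics of Operations Research, 2008.
\bibitem{DKB14} T.~Desautels, A.~Krause and J.~Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.
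\bibitem{DHK16} A.~Deshpande, L.~Hellerstein and D.~Kletenik. Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. ACM Transactions on Algorithms, 2016.
\bibitem{Lin26} Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem{FKQR21} D.~Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem{FR20} D.~Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{GHJM06} R.~Greiner, R.~Hayward, M.~Jankowska and M.~Molloy. Finding optimal satisficing strategies for and-or trees. Artificial Intelligence, 2006.
\bibitem{GHTZ21} C.~Guo, Z.~Huang, Z.~G.~Tang and X.~Zhang. Generalizing complex hypotheses on product distributions. COLT, 2021.
\bibitem{HB20} N.~Hamidi and M.~Bayati. On frequentist regret of linear Thompson sampling. Preprint, 2020.
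\bibitem{HKS26} T.~Harada, Y.~Kawase and H.~Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.
\bibitem{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
\bibitem{HG26} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
\bibitem{Jay09} T.~S.~Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
\bibitem{JKSY20} C.~Jin, A.~Krishnamurthy, M.~Simchowitz and T.~Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LLZ17} L.~Li, Y.~Lu and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
\bibitem{LCWLR25} J.~Liu, Z.~Chen, K.~Wang, H.~Luo and L.~Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. 2025.
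\bibitem{OV14} I.~Osband and B.~Van Roy. Near-optimal reinforcement learning in factored MDPs. arXiv:1403.3741.
\bibitem{OV15} I.~Osband and B.~Van Roy. Bootstrapped Thompson sampling and deep exploration. arXiv:1507.00300.
\bibitem{QZ26} H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
\bibitem{vdV98} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{ZC21} R.~Zhang and R.~Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.
\bibitem{Zhang06} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 2006.
\bibitem{ZN26} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
\end{thebibliography}

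\appendix
\section{A Forecaster for Finite Classes}\label{app:forecast}
Each $\phi\in\cF$ maps a context to a product distribution, whose marginals in period $t$ we denote by $\phi_i^t$. Define
\[
\omega_t(\phi)=\prod_{s<t}\prod_{i\in S_s}\sqrt{\phi_i^s(X_i^s)},
\]
and let $\nu_t$ be the distribution on $\cF$ proportional to $\omega_t$. For each item $i$, consider closed Hellinger balls centered at the points $\phi_i^t$, $\phi\in\cF$. Take a ball of smallest radius that contains $\phi_i^t$ with $\nu_t$-probability above $1/2$. The forecast $\hat\cD_i^t$ is its center. We show that this forecaster has error at most $400\ln|\cF|$.

Fix a period and the decision tree $\sigma$ played in it, and drop the index $t$. Let $h_i=\Hel^2(\cD_i,\hat\cD_i)$ and $h_i^\phi=\Hel^2(\cD_i,\phi_i)$.

\paragraph{The forecast is about as good as a random model.}
Let $r_i$ be the smallest radius for which the ball around $\cD_i$ has $\nu$-mass above $1/2$. The true marginal is a candidate center, so the chosen ball has radius at most $r_i$. The two balls intersect, so $h_i\le4r_i^2$. By the minimality of $r_i$, the event $h_i^\phi\ge h_i/4$ has $\nu$-probability at least $1/2$.

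For a set $S$ of items, let $c=\min\{1,1/\sum_{i\in S}h_i\}$. Then
\[
\min\Big\{1,\sum_{i\in S}h_i^\phi\Big\}\ge\sum_{i\in S}\frac{c\,h_i}4\,\mathbf 1[h_i^\phi\ge h_i/4].
\]
Averaging over $\phi\sim\nu$ and then over $S$ gives
\begin{equation}\label{eq:median}
\E_{\phi\sim\nu}\,U_{h^\phi}(\sigma|\bD)\ge U_h(\sigma|\bD)/8 .
\end{equation}

\paragraph{Inaccurate models lose weight.}
For a fixed $\phi$, let $\bG$ have marginals $\mathcal G_i=\sqrt{\cD_i\phi_i}/(1-h_i^\phi)$, with $\mathcal G_i=\cD_i$ if $h_i^\phi=1$. H\"older's inequality gives $\sum_v\cD_i(v)^{3/4}\phi_i(v)^{1/4}\ge(1-h_i^\phi)^{3/2}$, and so $\Hel^2(\cD_i,\mathcal G_i)\le h_i^\phi$. Summing over the leaves of $\sigma$ and then applying Lemma~\ref{lem:cap},
\begin{equation}\label{eq:affinity}
\E_{\bD}\prod_{i\in S}\sqrt{\frac{\phi_i(X_i)}{\cD_i(X_i)}}=\E_{\bG}\prod_{i\in S}(1-h_i^\phi)\le1-\tfrac12U_{h^\phi}(\sigma|\bG)\le1-\tfrac1{50}U_{h^\phi}(\sigma|\bD).
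\end{equation}

Let $Z_t=\sum_\phi\omega_t(\phi)/\omega_t(\phi^*)$, so that $Z_1=|\cF|$ and $Z_t\ge1$. The ratio $Z_{t+1}/Z_t$ is the $\nu_t$-average of the product on the left of \eqref{eq:affinity}. By $\ln y\le y-1$, \eqref{eq:affinity} and \eqref{eq:median}, the conditional expectation of $\ln(Z_{t+1}/Z_t)$ is at most $-U_h(\sigma|\bD)/400$. Summing over $t$ gives \eqref{eq:err} with $B=400\ln|\cF|$.

\section{Standard Results}\label{app:standard}
We use Bernstein's inequality in the following form. An average of $N$ independent centered variables in $[-1,1]$, each of variance at most $s^2$, has absolute value at most $s\sqrt{2L/N}+L/N$ except with probability $2e^{-L}$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix an outcome with probability $p$ and empirical frequency $\hat p$, and let $b=L/N$. Except with probability $2e^{-L}$, we have $|\hat p-p|\le\sqrt{2pb}+b$. This implies $\sqrt{\hat p}\le\sqrt p+\sqrt b$. It also implies $\sqrt p-\sqrt{\hat p}\le2\sqrt b$: this is immediate if $p\le4b$, and otherwise $\sqrt p-\sqrt{\hat p}\le|p-\hat p|/\sqrt p\le(\sqrt2+\frac12)\sqrt b$. Take a union bound over the $k$ outcomes and sum the squares.
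\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
(a) Let $Y_j'$ be independent copies of $Y_j$. By Jensen's inequality and symmetry,
\[
\E\Psi\Big(\sum_jY_j\Big)\le\E\Psi\Big(\sum_j(Y_j-Y_j')\Big)=\E\Psi\Big(\sum_j\epsilon_j(Y_j-Y_j')\Big).
\]
The last argument is the midpoint of $2\sum_j\epsilon_jY_j$ and $-2\sum_j\epsilon_jY_j'$, which have the same law. So convexity gives the claim.

(b) The expectation is an even convex function of each $r_j$.
\end{proof}

\end{document}
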